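\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{MyThm}{Theorem}[section]
\newtheorem{MyLem}[MyThm]{Lemma}
\newtheorem{MyCorr}[MyThm]{Corollary}
\newtheorem{MyDef}[MyThm]{Definition}
\newtheorem{MyExa}[MyThm]{Example}
\newtheorem{MyPro}[MyThm]{Proposition}

\begin{document}

\title{On Resilience and Expansion in Threshold Models\\ over Finite Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of making a network recover from shocks under deterministic linear threshold dynamics in which agents may switch actions repeatedly. Adam, Dahleh and Ozdaglar measured this cost by $\mu^K$, the least sum of fractional thresholds under which every perturbation of at most $K$ of the $n$ agents dies out. They proved that $\mu^K\le n/2$ and asked for a systematic way to evaluate the measure. We compare the saving $\sigma_K=1-2\mu^K/n$ with a static quantity $\varphi_L$, which for a regular graph is the least fraction of edges cut by a partition into groups of at most $L$ agents. We provide three sets of results.

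We first prove a Cheeger inequality: every graph of minimum degree $d$ satisfies $c\,\varphi_{3K}^2-d^{-1/8}\le\sigma_K\le\varphi_K$ for an absolute constant $c>0$. After adjusting $c$, the factor $3$ may be replaced by any constant above $2$, but by none below $2$. We then show that a term depending on the degree is necessary, since there are cubic expanders whose saving tends to zero as $K$ grows. For triangle-free graphs we remove this term, with polynomial losses in the other parameters. We finally bound $\mu^K$ between the value of a linear program at scale $K$ and twice its value at scale $(2\Delta+1)K$, where $\Delta$ is the maximum degree, and we show that no constant-factor approximation of $\mu^K$ runs in polynomial time if the Small-Set Expansion Hypothesis holds and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{abstract}

\section{Introduction}

A failure, a rumor or a bad convention that starts with a few agents can be kept alive by their neighbors long after its cause has gone. In the linear threshold model \cite{GRAN,MORR}, an agent takes the undesirable action whenever too large a fraction of its neighbors does. A planner can raise these thresholds at a price. It is natural to ask how much must be spent to guarantee recovery from any shock of a given size, and which features of the network determine this amount.

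Adam, Dahleh and Ozdaglar \cite{ADO} formalized the question through a resilience measure $\mu^K(G)$: the least sum of thresholds under which every perturbation of at most $K$ agents disappears. They showed that $1\le\mu^K\le n/2$, where $n/2$ already buys recovery from a collapse of the whole network. They evaluated the measure on stars, paths, cycles and complete graphs, and left its systematic evaluation open. The difficulty is that a single allocation must handle every perturbation, and a perturbation may grow before it recedes. In particular, it is not clear when a bound on the size of the shock saves the planner anything.

In this paper, we answer this question for networks of large minimum degree and for triangle-free networks. A network that can be cut into small groups at the expense of few edges offers little saving, because the shock may fill any one group and every group must be protected from its own collapse. Our main contribution is the converse. We provide three sets of results.

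We first establish a Cheeger inequality. Let $\sigma_K$ be the fraction of the budget $n/2$ that can be saved. For a regular graph, let $\varphi_L$ be the least fraction of edges cut by a partition into groups of at most $L$ agents; Section 2 gives the definition for all graphs. We show that every graph of minimum degree $d$ satisfies, for $0<\delta\le1$,
\[
 c\,\delta^5\varphi_{(2+\delta)K}^2-d^{-1/8}\;\le\;\sigma_K\;\le\;\varphi_K .
\]
The constant $c$ is absolute, so the bound is uniform in $n$, in $K$ and in the maximum degree. The factor $2$ cannot be lowered. The proof builds thresholds under which the cascade behaves like a diffusion with a weak reaction term, and then exhibits a potential that decreases from every admissible perturbation.

We then consider small degrees, where the answer changes. For every $d\ge3$ there are $d$-regular expanders on which $\sigma_K=O(1/\log K)$. On these networks, guarding against $K$ failures costs almost as much as guarding against total collapse, however large the network is compared with $K$. We show that this can only happen in the presence of triangles. If a triangle-free graph of arbitrary degrees has $\varphi_{K/\varepsilon^C}\ge\varepsilon$, where $\varepsilon\le1/2$ and $C$ is an absolute constant, then $\sigma_K\ge\varepsilon^C$.

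Finally, we turn to cheap networks and to computation. We bound $\mu^K$ on every graph by a linear program, up to a factor of two and a change of scale that depends on the maximum degree. We deduce that for regular graphs and $K\ge2$, $\mu^K=o(n)$ if and only if every partition into groups of at most $K$ agents cuts almost all edges. Under the Small-Set Expansion Hypothesis, it is then hard to tell networks with $\mu^K\le\varepsilon n$ from networks with $\mu^K\ge(1/2-\varepsilon)n$.

The paper is related to several lines of work. Morris \cite{MORR} describes the extent of contagion for given thresholds in terms of cohesive sets, and Blume et al.\ \cite{BLUM} compare regular networks under random thresholds and irreversible failures. The least-cost influence problem \cite{GRZ,CDF} also prices changes of thresholds. It requires convergence from every initial state, which corresponds to $K=n$, and it reduces to an optimization over orderings of the agents. We are not aware of results on $\mu^K$ for $K<n$ beyond those in \cite{ADO}. Closest in spirit is the work of Hutchcroft, Rospuskova and Tamuz \cite{HRT}, continued in \cite{PK}, which shows that efficient coordination through local communication is possible exactly on hyperfinite networks, that is, those that can be cut into small pieces \cite{ELEK}. There the agents choose one action from local randomness. Here the planner faces a worst-case perturbation and a deterministic evolution, and hyperfiniteness alone does not decide the outcome at small degrees.

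We also borrow techniques. Uniformly random thresholds make the expected response linear, as in \cite{KKT}. We describe a large set by a small random sample, in the manner of \cite{SAP}. Our use of sparse random walks to find a tree-like structure in an expanding graph is inspired by Bowen \cite{BOW}.

Section 2 describes the model, and Section 3 gives its elementary properties and states the results. Sections 4 and 5 treat large and small degrees, Section 6 treats complexity, and Section 7 concludes. Section 6 can be read directly after Section 3.

\section{Model}

\subsection{The Dynamics and the Resilience Measure}

Let $G=(V,E)$ be a finite simple graph with $n$ nodes, none of them isolated. We write $d_v$ for the degree of $v$, and $d$ and $\Delta$ for the minimum and maximum degrees. For $S,T\subseteq V$, let $d_S(v)$ be the number of neighbors of $v$ in $S$, let $e(S)$ be the number of edges inside $S$, and, for disjoint sets, let $e(S,T)$ be the number of edges between them. We write $x(S)=\sum_{v\in S}x_v$ and $x_+=\max\{x,0\}$.

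Each node is black or white, and we identify a configuration with its set of black nodes. A node of type $q_v\in[0,1]$ is black at the next step exactly when more than $q_vd_v$ of its neighbors are black now. We work with the \emph{tolerances} $t_v=q_vd_v$. An \emph{allocation} is a vector $t\ge0$, and it defines the monotone map
\[
 G_t(S)=\{v: d_S(v)>t_v\}.
\]
A set $S$ \emph{dies out} if some iterate of $G_t$ maps it to $\emptyset$.

\begin{MyDef}[\cite{ADO}]
For a positive integer $K$, an allocation is $K$-resilient if every set of at most $K$ nodes dies out. The resilience measure $\mu^K(G)$ is the least cost $\sum_v t_v/d_v$ of a $K$-resilient allocation.
\end{MyDef}

Replacing $t_v$ by $\min\{\lfloor t_v\rfloor,d_v\}$ preserves the dynamics and does not raise the cost. So it is harmless to allow $t_v>d_v$, and optimal allocations may be taken integral. We also speak of $K$-resilient allocations of induced subgraphs, which may have isolated nodes.

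\subsection{Partitions into Small Groups}

Give the edge $uv$ the \emph{weight} $w(uv)=1/\max\{d_u,d_v\}$. For real $L\ge1$, let $\nu_L$ be the largest total weight of the edges inside groups, over all partitions of $V$ into groups of at most $L$ nodes. We define
\[
 \sigma_K=1-\frac{2\mu^K}{n},\qquad \varphi_L=1-\frac{2\nu_L}{n}.
\]
On a regular graph, $\varphi_L$ is the least fraction of edges cut by such a partition. In general it also records irregularity. Give $uv$ the \emph{mass} $m(uv)=1/d_u+1/d_v$, so that the total mass is $n$, and let $I=\sum_{uv\in E}|1/d_u-1/d_v|$. Since $2w(uv)=m(uv)-|1/d_u-1/d_v|$, every partition into groups of at most $L$ nodes satisfies
\begin{equation}\label{cut}
 n\varphi_L\le I+(\text{total mass of the edges it cuts}).
\end{equation}

\section{Description of Resilient Allocations}

\subsection{Self-Sustaining Sets}

A node $v\in S$ is \emph{exposed} in $S$ if $d_S(v)\le t_v$. A nonempty set with no exposed node is \emph{self-sustaining}.\footnote{These are the forbidden subconfigurations of the abelian sandpile \cite{DHAR}.} By monotonicity, such a set never dies out.

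The \emph{closure} of a set is obtained by adding, one at a time and for as long as possible, a node $v$ with more than $t_v$ neighbors in the current set. The closure $S$ satisfies $G_t(S)\subseteq S$, so its iterates decrease to a fixed set. Hence \emph{a set dies out if its closure has no self-sustaining subset}.

Given an ordering of the nodes, the \emph{ordered allocation} gives each node a tolerance equal to its number of later neighbors. The $j$-th node is then white from time $j$ on, so every set dies out.

\begin{MyPro}\label{basic}
Every $K$-resilient allocation satisfies $t(S)\ge e(S)$ for $|S|\le K$. Moreover $\nu_K\le\mu^K\le(n-I)/2$, that is, $I/n\le\sigma_K\le\varphi_K$.
\end{MyPro}

\begin{proof}
If $|S|\le K$, then $S$ has no self-sustaining subset, so we can empty it by repeatedly removing an exposed node. Charge each edge of $S$ to its first removed end. Node $v$ is charged at most $t_v$ edges. Thus $t(S)\ge e(S)$, and $\sum_{v\in S}t_v/d_v$ is at least the weight inside $S$. Summing over the groups of a partition gives $\mu^K\ge\nu_K$. The upper bound is the construction of \cite{ADO}: ordering the nodes by decreasing degree costs $\sum_{uv}w(uv)=(n-I)/2$.
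\end{proof}

\begin{MyLem}\label{insulate}
\emph{(a)} Let $V_1,V_2,\dots$ partition $V$, let $X$ be the mass of the edges between these classes, and let $t^j$ be $K$-resilient on $G[V_j]$. Then $\mu^K(G)\le X+\sum_j\sum_{v\in V_j}t^j_v/d_v$.

\emph{(b)} If an induced subgraph $H[W]$ of a graph $H$ has a $K$-resilient allocation of total tolerance $e(W)-s$, then $H$ has one of total tolerance $|E(H)|-s$.
\end{MyLem}

\begin{proof}
For (a), give $v\in V_j$ the tolerance $t^j_v+d_{V\setminus V_j}(v)$. By induction on time, the black nodes of $V_j$ are among those that would be black in $G[V_j]$ alone. For (b), raise the tolerances on $W$ in the same way and use an ordered allocation on the rest of the graph. First $W$ becomes permanently white, and then the rest does.
\end{proof}

\subsection{An Overview of Structural Results}

\begin{MyThm}\label{main}
There is an absolute constant $c>0$ such that for every graph of minimum degree $d$, every $K\ge1$ and every $\delta\in(0,1]$,
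\[
 c\,\delta^5\varphi_{(2+\delta)K}^2-d^{-1/8}\le\sigma_K\le\varphi_K .
\]
\end{MyThm}

Example \ref{bip} shows that $2+\delta$ cannot be replaced by a constant below $2$. The next two theorems explain the term that depends on $d$.

\begin{MyThm}\label{trifree}
There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that no three nodes of degree at most $\varepsilon^{-C}$ form a triangle. If $\varphi_{K/\varepsilon^C}\ge\varepsilon$, then $\sigma_K\ge\varepsilon^C$.
\end{MyThm}

\begin{MyThm}\label{counter}
For every $d\ge3$ there are $c_d>0$ and arbitrarily large connected $d$-regular graphs with $\varphi_{n/2}\ge c_d$ and
$\sigma_K\le 1/\big(2d\lfloor\log_d(K/4)\rfloor\big)$ for all $K\ge4d$.
\end{MyThm}

Theorems \ref{main} and \ref{trifree} immediately identify, in the two settings they cover, the networks on which the bound $n/2$ is asymptotically attained.

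\begin{MyCorr}
Let $G_i$ be graphs that are all triangle-free, or whose minimum degrees tend to infinity, and let $K_i$ be positive integers. Then
\[
 \lim_{b\to\infty}\limsup_{i\to\infty}\sigma_{bK_i}(G_i)=0
 \quad\text{if and only if}\quad
 \lim_{b\to\infty}\limsup_{i\to\infty}\varphi_{bK_i}(G_i)=0 .
\]
\end{MyCorr}

For regular graphs and $K_i=1$, the condition on the right is hyperfiniteness.

\subsection{An Overview of Complexity Results}

Define the value of a linear program by
\[
 \lambda_L=\min\Big\{\sum_v x_v/d_v:\ x\ge0,\ \ x(S)\ge e(S)\text{ whenever }|S|\le L\Big\}.
\]

\begin{MyThm}\label{lp}
Every graph satisfies $\lambda_K\le\mu^K\le2\lambda_{(2\Delta+1)K}$. For $K\ge2$ it also satisfies
\[
 \nu_K\le\mu^K\le10\,\frac{\Delta}{d}\sqrt{n\,\nu_K}.
\]
\end{MyThm}

Example \ref{root} shows that the square root is needed even on regular graphs.

The Small-Set Expansion Hypothesis \cite{RS} asserts that for every $\eta>0$ there is $\alpha>0$ for which it is NP-hard to distinguish graphs having a set of relative volume $\alpha$ and conductance at most $\eta$ from graphs in which all such sets have conductance at least $1-\eta$.

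\begin{MyThm}\label{hard}
Assume the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\varepsilon\in(0,1/4)$ there is $\alpha>0$ such that no polynomial-time algorithm distinguishes $\mu^K\ge(1/2-\varepsilon)n$ from $\mu^K\le\varepsilon n$, where $K=\lfloor\alpha n\rfloor$.
\end{MyThm}

\section{On Networks of Large Degree}

We first show that a graph with large $\varphi_L$ is either irregular or contains large expanding subgraphs. We then design thresholds that exploit these subgraphs.

\subsection{From Partitions to Expanders}

\begin{MyDef}
A graph $H$, possibly empty, is a $(\theta,D,L)$-expander if its degrees are at most $D$ and $e(S,V(H)\setminus S)\ge\theta D|S|$ whenever $|S|\le L$.
\end{MyDef}

If $f\ge0$ is nonzero on at most $L$ nodes of such a graph, then
\begin{equation}\label{cheeger}
 \sum_{uv\in E(H)}(f_u-f_v)^2\ge\frac{\theta^2D}{2}\sum_vf_v^2 .
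\end{equation}
This is the usual Cheeger argument \cite{AM}. Integrating over the level sets of $f^2$ gives $\theta D\sum_v f_v^2\le\sum_{uv}|f_u^2-f_v^2|$. Now apply the Cauchy--Schwarz inequality and $\sum_{uv}(f_u+f_v)^2\le2D\sum_vf_v^2$.

\begin{MyLem}\label{classes}
Let $0<a\le1$ and $D_0\ge0$. There is a partition of $V$ into classes such that degrees in a class differ by a factor of at most $1+a$, a node of degree at most $D_0$ shares its class only with nodes of the same degree, and the edges between classes have mass $X\le(2D_0+3/a)I$.
\end{MyLem}

\begin{proof}
Group the nodes of degree at most $D_0$ by degree, and the others by $\lfloor\tau+\log_{1+a}d_v\rfloor$, where $\tau$ is uniform in $[0,1)$. An edge $uv$ contributes $y\,m(uv)$ to $I$, where $y=|d_u-d_v|/(d_u+d_v)$. If $y=0$, the edge is not cut. If $y>0$ and one end has degree at most $D_0$, then $y\ge1/(2D_0+1)$. Otherwise the edge is cut with probability at most
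\[
 a^{-1}\min\Big\{1,\log_2\frac{1+y}{1-y}\Big\}\le 3y/a,
\]
by convexity of $\log_2\frac{1+y}{1-y}$ on $[0,1/3]$. So the bound holds in expectation, and hence for some $\tau$.
\end{proof}

\begin{MyLem}\label{cores}
Let $V_j$ be such classes, let $D_j$ be the largest degree in $V_j$, and let $L\ge1$. There are $\theta\in(0,1]$ and sets $U_j\subseteq V_j$ inducing $(\theta,D_j,L)$-expanders such that
\[
 \varphi_L\le\frac{I+X}{n}+8\sqrt s,\qquad\text{where } s=\frac{\theta^2}{n}\sum_j|U_j| .
\]
\end{MyLem}

\begin{proof}
In each class, repeatedly remove a nonempty set $S$ of at most $L$ nodes that minimizes the ratio $e(S,R)/(D_j|S|)$, where $R$ is what remains of the class after the removal. Label $v$ with the largest ratio $\theta_v\in[0,1]$ used in its class up to and including its own removal. For $x>0$, the nodes of $V_j$ with label at least $x$ are those present when the minimum ratio first reaches $x$. They therefore induce an $(x,D_j,L)$-expander.

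Let $N(x)$ count all nodes with label at least $x$. Choose $\theta\in(0,1]$ to maximize $\theta^2N(\theta)$, and let $U_j$ be the corresponding sets. Then
\[
 \sum_v\theta_v=\int_0^1N(x)\,dx\le n\int_0^1\min\{1,s/x^2\}\,dx\le2n\sqrt s .
\]
An edge inside $V_j$ has mass at most $4/D_j$. So the removed sets form a partition that cuts mass at most $X+4\sum_v\theta_v$, and (\ref{cut}) finishes the proof.
\end{proof}

\subsection{The Mean Dynamics}

The following proposition is the main step. Degrees in its statement and proof are degrees in $G$.

\begin{MyPro}\label{heat}
There is an absolute constant $D_1$ with the following property. Let $0<a\le1/10$, $0<\theta\le1$ and $D\ge D_1$. Let $A\subseteq V$ consist of nodes with degrees in $[D/(1+a),D]$, and let $U\subseteq A$ induce a $(\theta,D,(2+10a)K)$-expander. Then $G[A]$ has a $K$-resilient allocation with
\begin{equation}\label{cost}
 \sum_{v\in A}\frac{t_v}{d_v}\le\Big(\frac12+3D^{-1/8}\Big)|A|-\frac{a^4\theta^2}{96}|U| .
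\end{equation}
\end{MyPro}

Uniformly random types cost $1/2$ per node and make the density of black nodes diffuse. We lower some of the high types in $U$. This saves money, but it creates new black nodes wherever the density is close to one. Expansion forces such regions to dissipate energy, and the dissipation pays for the new nodes.

We work inside $G[A]$. For a real function $f$ on $A$, let
\[
 (Pf)_v=\frac1{d_v}\sum_{u\in A,\ uv\in E}f_u,\qquad \|f\|_1=\sum_vd_v|f_v|,\qquad\|f\|^2=\sum_vd_vf_v^2,
\]
and let $\vol(S)=\|\One_S\|_1$. The operator $P$ preserves $[0,1]^A$ and does not increase $\|\cdot\|_1$. For $f\in[0,1]^A$ define the potential
\[
 \Phi(f)=\|f\|_1+a\|Pf\|^2,
\]
and write $\Phi(S)$ for $\Phi(\One_S)$. We have $\vol(S)\le\Phi(S)\le(1+a)\vol(S)$. Since $x^2-y^2\le2(x-y)_+$ on $[0,1]$, we also have
\begin{equation}\label{lip}
 \Phi(f)-\Phi(f')\le2\|(f-f')_+\|_1 .
\end{equation}
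Put $\xi=D^{-1/8}$ and $\eta=a\theta^2/4$, and define the distribution functions
\[
 F_v(x)=\min\big\{1,\ (x-\xi)_++\eta\,\One_U(v)\,(x-1+a)_+^2\big\}.
\]
For large $D_1$, each $F_v$ is $2$-Lipschitz, vanishes up to $\xi$, and equals $1$ from $1+\xi$ on. We write $F(g)$ for the function $v\mapsto F_v(g_v)$.

\begin{MyLem}\label{mean}
If $S\subseteq A$ and $\vol(S)\le(1+a)DK$, then $\Phi(F(P\One_S))\le\Phi(S)-\xi\vol(S)$.
\end{MyLem}

\begin{proof}
Let $g=P\One_S$ and $g'=Pg$. Expanding the squares and summing over ordered pairs of adjacent nodes of $A$ gives
\[
 \sum_{(u,v)}(g_u-g'_v)^2\le\|g\|^2-\|g'\|^2 .
\]
On $U$, put $x=(g-1+a)_+$, $y=(g'-1+a)_+$ and $z=\max\{x,y\}$. Both $\|g\|_1$ and $\|g'\|_1$ are at most $(1+a)DK$. So each of $x$ and $y$ is nonzero on at most $(1+a)^2K/(1-a)\le(1+5a)K$ nodes, and (\ref{cheeger}) applies to $z$. Moreover $|z_u-z_v|\le\max\{|x_u-y_v|,|x_v-y_u|\}$, and truncation does not increase differences. With $R=\sum_{v\in U}d_vx_v^2$, we obtain
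\[
 \|g\|^2-\|g'\|^2\ge\sum_{uv\in E(G[U])}(z_u-z_v)^2\ge\frac{\theta^2}{2}R .
\]
Now $F(g)\le(1-\xi)g+\eta\One_Ux^2$. By (\ref{lip}),
\[
 \Phi(F(g))\le(1-\xi)\vol(S)+a\|g'\|^2+2\eta R\le(1-\xi)\vol(S)+a\|g\|^2,
\]
because $2\eta=a\theta^2/2$. The right side equals $\Phi(S)-\xi\vol(S)$.
\end{proof}

\subsection{From Random Types to All Perturbations}

The perturbation is chosen after the types, so we need one allocation that follows the mean dynamics from every set. A union bound over all sets is too expensive. We take it over sparse samples instead, and protect the few nodes next to a sample that behaves badly.

\begin{MyLem}\label{uniform}
There is an allocation satisfying (\ref{cost}) such that for every $S\subseteq A$, the set $S^+=\{v\in A:d_S(v)>t_v\}$ satisfies
\[
 \Phi(S^+)\le\Phi(F(P\One_S))+48\,\xi^{5/4}\vol(S).
\]
\end{MyLem}

\begin{proof}
Draw independent $\zeta_v\in[\xi,1+\xi]$ with distribution functions $F_v$, and put $p=D^{-1/2}$. For $T\subseteq A$, define
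\[
 h^T=p^{-1}P\One_T,\qquad B(T)=\{u\in A:\zeta_u<h^T_u\}.
\]
Then $\|h^T\|_1\le D|T|/p$. Only nodes with $h^T_u>\xi$ can belong to $B(T)$. They are all adjacent to $T$, and there are at most $2|T|/(p\xi)$ of them. By (\ref{lip}), changing one $\zeta_u$ changes $\Phi(B(T))$ by at most $2D$. McDiarmid's inequality gives
\begin{equation}\label{mcd}
 \Pr\Big[\Phi(B(T))>\E\,\Phi(B(T))+\xi^{5/4}\frac{D|T|}{p}\Big]\le\exp\Big(-\frac{\xi^{7/2}|T|}{4p}\Big)=e^{-D^{1/16}|T|/4}.
\end{equation}

\emph{The allocation.} Link two nodes if their distance in $G[A]$ is at most $4$. Call a nonempty set $T$ \emph{bad} if it is connected by links and the event in (\ref{mcd}) occurs. Call a node \emph{immune} if it has a neighbor in a bad set. At most $(eD^4)^k$ linked sets of size $k$ contain a given node. So, for large $D_1$, a node is immune with probability at most
\[
 D\sum_{k\ge1}(eD^4)^ke^{-D^{1/16}k/4}\le\xi .
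\]
Set $t_v=d_v$ if $v$ is immune, and $t_v=d_v(\zeta_v+\xi)$ otherwise. Outside $U$ we have $\E\zeta_v=\int_0^\infty(1-F_v)=1/2+\xi$. In $U$, the quadratic term is not truncated on $[1-a,1-a/2]$, so it lowers the mean by at least $\eta a^3/24=a^4\theta^2/96$. Thus (\ref{cost}) holds in expectation. Fix an outcome for which it holds.

\emph{Every sample behaves well.} Let $T\subseteq A$ be arbitrary, with linked components $T_i$. The set $B(T)$ is the disjoint union of the $B(T_i)$, and the functions $P\One_{B(T_i)}$ have disjoint supports. Hence $\Phi(B(T))=\sum_i\Phi(B(T_i))$ for every outcome. Let $B^\circ(T)$ consist of the nodes of $B(T)$ that are not immune. Bad components contribute nothing to it, so
\[
 \Phi(B^\circ(T))\le\E\,\Phi(B(T))+\xi^{5/4}D|T|/p .
\]
The events $u\in B(T)$ are independent and have probabilities $F_u(h^T_u)\le2h^T_u$. Therefore
\[
 \E\,\Phi(B(T))-\Phi(F(h^T))=a\sum_vd_v\operatorname{Var}\big((P\One_{B(T)})_v\big)\le\frac{2a}{D}\|F(h^T)\|_1\le\frac{|T|}{p}.
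\]
Since $\xi^{5/4}D\ge1$, we conclude that
\begin{equation}\label{allT}
 \Phi(B^\circ(T))\le\Phi(F(h^T))+2\xi^{5/4}D|T|/p\qquad\text{for all }T\subseteq A .
\end{equation}

\emph{Every set has a good sample.} Let $S$ be nonempty, $g=P\One_S$ and $\rho=\vol(S)$. Put each node of $S$ in $T$ independently with probability $p$. Then $D|T|/p$ has mean $D|S|\le2\rho$, and $\|h^T-g\|^2$ has mean at most $\sum_vg_v/p\le2\xi^4\rho$. By Markov's inequality there is a $T$ such that, with $h=h^T$,
\[
 \|h\|_1\le D|T|/p\le6\rho,\qquad\|h-g\|^2\le6\xi^4\rho .
\]
A node $v\in S^+$ is not immune and has $g_v>\zeta_v+\xi$. So either $v\in B^\circ(T)$ or $g_v-h_v>\xi$. The nodes of the second kind have volume at most $6\xi^2\rho$, whence $\Phi(S^+)\le\Phi(B^\circ(T))+12\xi^2\rho$.

Finally, $F(h)$ vanishes outside $\{h>\xi\}$, a set of volume at most $6\rho/\xi$. By (\ref{lip}) and the Cauchy--Schwarz inequality,
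\[
 \Phi(F(h))-\Phi(F(g))\le4\sum_{v:\,h_v>\xi}d_v|h_v-g_v|\le24\,\xi^{3/2}\rho .
\]
Combining these bounds with (\ref{allT}) gives a total error of $(12\xi^2+12\xi^{5/4}+24\xi^{3/2})\rho\le48\xi^{5/4}\rho$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{heat}]
Take $D_1$ so large that $48\xi^{1/4}\le1/2$. If $\Phi(S)\le(1+a)DK$, then Lemmas \ref{mean} and \ref{uniform} give $\Phi(S^+)\le\Phi(S)-\xi\vol(S)/2$. Every set of at most $K$ nodes satisfies this condition. The condition is thus preserved along the trajectory, and $\Phi$ drops by at least $\xi/2$ at each step until the set is empty.
\end{proof}

\subsection{General Graphs}

\begin{proof}[Proof of Theorem \ref{main}]
The upper bound is in Proposition \ref{basic}. The lower bound is trivial for $d<D_1$ if $c\le D_1^{-1/8}$, so let $d\ge D_1$. Put $a=\delta/10$ and $L=(2+\delta)K$. Take the classes of Lemma \ref{classes} with $D_0=0$ and the sets of Lemma \ref{cores}. Since $I\le n\sigma_K$, we have $X\le3n\sigma_K/a$ and
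\[
 \varphi_L\le4\sigma_K/a+8\sqrt s .
\]
Apply Proposition \ref{heat} to every class and combine the allocations by Lemma \ref{insulate}(a). This gives
\[
 \sigma_K\ge\frac{a^4s}{48}-6d^{-1/8}-\frac{6\sigma_K}{a},\qquad\text{so}\qquad s\le336\,a^{-5}(\sigma_K+d^{-1/8}).
\]
As $\sigma_K\le1$, it follows that $\varphi_L^2\le32\sigma_K^2/a^2+128s=O(a^{-5})(\sigma_K+d^{-1/8})$.
\end{proof}

\begin{MyExa}\label{bip}
In the complete bipartite graph with $K$ nodes on each side, the trajectory of $V$ is the union of the trajectories of the two sides. So every $K$-resilient allocation is $n$-resilient, and $\sigma_K=0$. A group of $x\le(2-\delta)K$ nodes spans at most $x^2/4\le x(2-\delta)K/4$ edges, so $\varphi_{(2-\delta)K}\ge\delta/2$. Letting $K\to\infty$ shows that the factor $2$ in Theorem \ref{main} cannot be lowered.
\end{MyExa}

\section{On Networks of Small Degree}

A node with few neighbors cannot respond approximately linearly, so we need a different construction. We find an induced subgraph that branches often and has almost no cycles on small sets, and we make the saving there.

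\begin{MyPro}\label{sparse}
There is an absolute constant $C_1$ with the following property. Let $H$ be a triangle-free $(\theta,D,L)$-expander on $N\ge1$ nodes, with $0<\theta\le1\le D$. Put $\eta=(\theta/(C_1D))^5$ and suppose that $L\ge K/\eta^5$. Then $H$ has a $K$-resilient allocation of total tolerance at most $|E(H)|-\eta N/30$.
\end{MyPro}

\subsection{Induced Subdivisions}

Fix $H$ as in the proposition, and put
\[
 k=\lceil32\,\theta^{-2}\ln(1/\eta)\rceil,\qquad M=\eta^4L/4\ge K/(4\eta),\qquad\gamma=1/1600 .
\]
By taking $C_1$ large, we can make $\eta D^2k^2$ smaller than any given absolute constant. Let $Q$ be the symmetric transition matrix of the walk that crosses each incident edge with probability $1/(2D)$ and otherwise stays in place. Norms in this section are unweighted.

\begin{MyLem}\label{walk}
For $j\ge k$, every entry of $Q^j$ is at most $\eta^2$, and $\sum_{u,v\in S}Q^j(u,v)\le\eta^2|S|$ whenever $|S|\le M$.
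\end{MyLem}

\begin{proof}
Let $f=Q^i\One_S$, and suppose that $\|f\|^2\ge\eta^4|S|$. The function $(f-\eta^4/4)_+$ is nonzero on at most $4|S|/\eta^4\le L$ nodes, and its squared norm is at least $\|f\|^2-\eta^4|S|/2\ge\|f\|^2/2$. By (\ref{cheeger}), $\sum_{uv}(f_u-f_v)^2\ge\theta^2D\|f\|^2/4$. The spectrum of $Q$ lies in $[0,1]$, so
\[
 \|Qf\|^2\le\langle f,Qf\rangle\le(1-\theta^2/8)\|f\|^2 .
\]
Hence $\|Q^j\One_S\|^2\le\eta^4|S|$ for $j\ge k$. Both claims follow, the first by taking $|S|=1$.
\end{proof}

\begin{MyLem}\label{skeleton}
There is a simple triangle-free graph $J$, with all degrees $2$ or $3$, such that
\begin{enumerate}
\item $|E(J)|\ge1.4\,|V(J)|+\eta N/20$;
\item every set $S$ of at most $M$ nodes of $J$ spans at most $(1+\gamma)|S|$ edges;
\item $H$ has an induced subgraph obtained from $J$ by replacing each edge with a path of at most $15k$ edges.
\end{enumerate}
\end{MyLem}

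\begin{proof}
Let $b=10^4$ and $r=3k$. Put each node in a set $Z$ independently with probability $\eta$. Given $Z$, select each walk $\omega=(\omega_0,\dots,\omega_r)$ with distinct ends in $Z$, independently, with probability $(b/\eta)\prod_iQ(\omega_i,\omega_{i+1})$. This is at most $b\eta\le1$ by Lemma \ref{walk}. View the selected walks as the edges of a multigraph on $Z$. Given $u,v\in Z$, the expected number of walks joining them is $2bQ^r(u,v)/\eta\le2b\eta$. The expected total number is at least $(1-\eta^2)b\eta N$. We delete walks for three reasons.

\emph{Large degrees.} Given $u\in Z$, its degree is a sum of independent contributions from the other nodes. It has mean at most $2b$ and variance at most $2b(1+2b\eta)\le4b$. So we can reduce all degrees to at most $2b$ by deleting, in expectation, at most $2\sqrt b\,\eta N=0.02\,b\eta N$ walks.

\emph{Dense sets.} Call $S\subseteq Z$ with $2\le|S|=s\le M$ \emph{dense} if the originally selected walks with both ends in $S$ include a spanning tree of $S$ and $\lceil\gamma s\rceil$ further walks. There are at most $4^s$ rooted trees on $s$ unlabeled nodes. Each has, in expectation, at most $N\eta^s(2b/\eta)^{s-1}\le\eta N(2b)^s$ embeddings. Given an embedding with node set $S$, the other walks with both ends in $S$ are selected independently, and their expected number is at most $b\eta s$ by Lemma \ref{walk}. At least $\lceil\gamma s\rceil$ of them are selected with probability at most $(eb\eta/\gamma)^{\gamma s}$. For large $C_1$, the expected number of nodes in dense sets is therefore at most
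\[
 \eta N\sum_{s\ge2}(8b)^s(eb\eta/\gamma)^{\gamma s}\le\eta N/1000 .
\]
Delete the remaining walks that end at these nodes, at most $0.002\,b\eta N$ in expectation. What remains has no parallel edges and no triangles, and it satisfies property 2.

\emph{Collisions.} Call two nodes of $H$ \emph{close} if their distance is at most $2$. A node is close to at most $2D^2$ nodes. Put $R=2D^2(r+1)^2$, and consider the following events.
\begin{itemize}
\item[(i)] A walk has $\omega_i$ close to $\omega_j$ for some $i\le k$ and $j\ge2k$.
\item[(ii)] Two walks with four distinct ends contain close nodes.
\item[(iii)] Two walks have exactly one common end and, read from that end, have $\omega_i$ close to $\omega'_j$ with $\max\{i,j\}\ge k$.
\end{itemize}
By Lemma \ref{walk}, the expected numbers of events (i) and (iii) are at most $b\eta N\cdot\eta^2R$ and $4b^2\eta N\cdot\eta^2R$. Since $Q$ is doubly stochastic, that of (ii) is at most $b^2\eta^2NR$. Delete all walks involved. As $\eta R$ is small, this removes at most $0.001\,b\eta N$ walks in expectation.

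At least $0.97\,b\eta N$ walks remain in expectation. By Vizing's theorem they split into $2b+1$ matchings, and we keep the three largest. The expected number kept is at least $1.45\,\eta N$, while $\E|Z|=\eta N$. So some outcome satisfies property 1. Repeatedly deleting nodes of degree at most one preserves it and yields $J$.

It remains to prove property 3. For $u\in V(J)$, let $B_u$ be the union of the positions $0,\dots,k$, read from $u$, of the walks of $J$ at $u$. The set $B_u$ is connected in $H$. Since (i)--(iii) do not occur, $B_u$ and $B_v$ contain no close pair for $u\ne v$. For an edge $e=uv$ of $J$, take a shortest path from $B_u$ to $B_v$ in the subgraph induced by $B_u$, $B_v$ and the nodes of the walk $e$. Let $\Pi_e$ be its interior. This is an induced path with at least two nodes. Only its first node has neighbors in $B_u$, and only its last node has neighbors in $B_v$; call these its \emph{terminals} at $u$ and $v$. The nodes of $\Pi_e$ occupy positions strictly between $k$ and $2k$ on $e$, so they are close to no other walk of $J$.

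The set $B_u$ and the two or three terminals at $u$ induce a connected triangle-free graph. Such a graph contains an induced tree through the terminals, by the following known argument \cite{DP}. Take a shortest path $\Pi$ between two terminals. If a third terminal is not on $\Pi$, take a shortest path from it to a node $z$ adjacent to $\Pi$. If $z$ has one neighbor on $\Pi$, the two paths induce a tree. Otherwise its first and last neighbors on $\Pi$ are nonadjacent, because there are no triangles, and deleting the nodes of $\Pi$ strictly between them leaves an induced tree. All leaves of the resulting tree $T_u$ are terminals.

Thus the trees $T_u$ and the paths $\Pi_e$ together induce a subdivision of $J$. Since $|T_u|\le3k+4$ and $|\Pi_e|\le k$, each subdivided edge has length at most $7k+8\le15k$.
\end{proof}

\subsection{Triangle-Free Graphs}

\begin{proof}[Proof of Proposition \ref{sparse}]
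Let $H[W]$ be the subdivision of $J$ in Lemma \ref{skeleton}, with $V(J)\subseteq W$. Alon, Mubayi and Thomas \cite{AMT} proved that a triangle-free graph with $e$ edges can be made a forest by deleting at most $e/4$ nodes. Deleting at most a further $1/100$ of the nodes of a forest leaves components of at most $100$ nodes. So there is $Y\subseteq V(J)$ with $|Y|\le|E(J)|/4+|V(J)|/100$ such that $J-Y$ is a forest with components of at most $100$ nodes.

Give tolerance $2$ to $Y$ and tolerance $1$ to the rest of $W$. Then
\[
 e(W)-t(W)=|E(J)|-|V(J)|-|Y|\ge\tfrac34\big(|E(J)|-1.4\,|V(J)|\big)\ge\eta N/30 .
\]
By Lemma \ref{insulate}(b), it suffices to show that $t$ is $K$-resilient on $H[W]$. We claim that a set $S\subseteq W$ with $|S|\le M$ and $x$ exposed nodes satisfies
\begin{equation}\label{erode}
 |S|\le10^5kx .
\end{equation}

Let $S_0=S\cap V(J)$ have $s$ nodes, of which $x_0$ are exposed in $S_0$ with respect to the graph $J$. Let $s_3$ of them have three $J$-neighbors in $S_0$. Counting degrees gives $2(s-x_0)+s_3\le2(1+\gamma)s$. Hence
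\[
 y:=|S_0\cap Y|\le s_3+x_0\le2\gamma s+3x_0 .
\]
Each component of $J[S_0\setminus Y]$ is a tree, so it contains an exposed node or is adjacent to $S_0\cap Y$. Therefore $s\le y+100(x_0+3y)\le602\gamma s+1003x_0$, and $s\le2000x_0$.

Suppose that $u\in S_0$ is exposed in $J$ but not in $H[W]$. Then some subdivided edge leaves $u$ through $S$ and has its other end outside $S$. The last node of $S$ in its initial run is an exposed interior node, and different nodes $u$ give different such nodes. So $x_0\le x$. Likewise, a subdivided edge that meets $S$ but has neither end in $S$ contains an exposed node. It follows that $|S|\le45ks+15kx\le10^5kx$, which is (\ref{erode}).

Now build the closure of a set of at most $K$ nodes. Added nodes are never exposed, so $x\le K$ throughout. Since $10^5kK+1\le M$ for large $C_1$, (\ref{erode}) shows that the closure has at most $10^5kK$ nodes. Again by (\ref{erode}), it has no self-sustaining subset. The set therefore dies out.
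\end{proof}

\begin{proof}[Proof of Theorem \ref{trifree}]
Let $D_0=(C_2/\varepsilon)^{16}$ for a large absolute constant $C_2$. Let $C$ be large in terms of $C_1$ and $C_2$, and put $L=K/\varepsilon^C$. Apply Lemma \ref{classes} with $a=1/10$, and then Lemma \ref{cores}. We have $I+X\le3D_0n\sigma_K$. If $\sigma_K\ge\varepsilon/(6D_0)$, we are done. Otherwise $\theta\ge\sqrt s\ge\varepsilon/16$.

Ordering by decreasing degree gives every class an allocation of cost at most $|V_j|/2$. Call a class \emph{low} if $D_j\le D_0$, and \emph{high} otherwise. We improve the allocations on whichever kind holds at least half of $\sum_j|U_j|$.

If these are the high classes, Proposition \ref{heat} lowers the bound on the total cost by at least
\[
 \Big(\frac{10^{-4}s}{192}-3D_0^{-1/8}\Big)n=\Omega(\varepsilon^2n),
\]
provided that $C_2$ is large.

Suppose instead that these are the low classes. Each is triangle-free, and all of its nodes have degree $D_j$ in $G$. Put $\eta_0=(\varepsilon/(16C_1D_0))^5$, so that $L\ge K/\eta_0^5$. By Proposition \ref{sparse} and Lemma \ref{insulate}(b), a low class has an allocation of cost at most $|V_j|/2-\eta_0|U_j|/(30D_0)$. These sets $U_j$ contain at least $sn/2\ge\varepsilon^2n/512$ nodes in total.

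In both cases Lemma \ref{insulate}(a) gives $\mu^K\le n/2-\kappa n+3D_0n\sigma_K$ with $\kappa\ge\varepsilon^{O(1)}$. Hence $\sigma_K\ge2\kappa/(1+6D_0)\ge\varepsilon^C$.
\end{proof}

\subsection{Expanders with a Vanishing Saving}

\begin{proof}[Proof of Theorem \ref{counter}]
Take a large $d$-regular graph in which every set $S$ of at most half the nodes has at least $h|S|$ boundary edges, where $h>0$ depends only on $d$. Replace each node by a clique on $d$ nodes, and attach its $d$ edges to distinct members of the clique. In the resulting $d$-regular graph $G$, each node $v$ has one \emph{external} edge $vv'$. A set of at most $n/2$ nodes that splits $b$ cliques and contains $f$ cliques has at most $d(b+f)$ nodes and at least $\max\{b,hf-db\}$ boundary edges. So $G$ is an expander, and $\varphi_{n/2}\ge c_d$ for some $c_d>0$.

Let $t$ be an integral $K$-resilient allocation, and let $r=\lfloor\log_d(K/4)\rfloor$. We orient external edges in $r$ rounds. Put $a_0=0$ and $a_{j+1}=d+da_j$, so that $2a_r\le4d^r\le K$. After round $j$, every oriented edge $v\to v'$ will have a \emph{witness} $W(v)\ni v$ of at most $a_j$ nodes, such that each $u\in W(v)$ has more than $t_u$ neighbors in $W(v)\cup\{v'\}$.

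Consider the start of round $j+1\le r$. Let $s_u=t_u-1$ if $u$ is the head of an oriented edge, and $s_u=t_u$ otherwise. List each clique as $v_1,\dots,v_d$ in nondecreasing order of $s$. Put $x_0=0$ and $x_i=s_{v_i}-(i-1)$. Let $T_i$ consist of $v_1,\dots,v_i$ together with the witnesses of the edges oriented into them, so that $|T_i|\le a_{j+1}$. If $x_i<0$, then $T_i$ is self-sustaining, which is impossible. Hence all $x_i\ge0$.

Call $v_i$ \emph{ready} if its external edge is unoriented and $x_i=x_{i-1}=0$. In that case $t_{v_i}=i-1$, and the earlier members of the clique have $s\le i-2$. So $T_i$ is a witness for $v_i\to v_i'$. The two ends of an edge cannot both be ready, since the union of their witnesses would be a self-sustaining set of at most $K$ nodes. We complete the round by orienting the external edge of every ready node away from it.

There are $n/2$ external edges, so some round has at most $n/(2r)$ ready nodes. Suppose that $\ell$ edges are oriented at the start of that round. At least $n-2\ell-n/(2r)$ nodes then have an unoriented external edge and are not ready. Each has $x_i\ge1$ or $x_{i-1}\ge1$, so the sum of all the $x_i$ over all cliques is at least half their number. Therefore
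\[
 t(V)\ge\frac nd\binom d2+\ell+\frac12\Big(n-2\ell-\frac n{2r}\Big)=\frac{dn}2-\frac n{4r},
\]
and $\sigma_K\le1/(2dr)$.
\end{proof}

\section{On the Complexity of Resilience}

\subsection{A Linear Program}

\begin{proof}[Proof of Theorem \ref{lp}]
The lower bounds follow from Proposition \ref{basic}. For $\rho\in[0,1]$, put $j=\lceil2\Delta K/\max\{1,\rho d\}\rceil$ and $L=K+j$. We first show that
\begin{equation}\label{two}
 \mu^K\le2\lambda_L+\rho n .
\end{equation}
Let $x$ attain $\lambda_L$. Capping $x_v$ at $d_v$ preserves feasibility, so $x_v\le d_v$. Set $t_v=2x_v+\rho d_v$, and build the closure of a set of at most $K$ nodes. Initially $e(S)-x(S)\ge-\Delta K$. Adding $v$ raises this quantity by
\[
 d_S(v)-x_v>d_S(v)/2\ge\max\{1,\rho d\}/2 .
\]
After $j$ additions it would be positive, although $|S|\le L$. So the closure has fewer than $L$ nodes. Each of its subsets $S$ satisfies $\sum_{v\in S}d_S(v)=2e(S)\le t(S)$, and hence is not self-sustaining. This proves (\ref{two}). The choice $\rho=0$ gives the first upper bound.

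Now let $K\ge2$, $\rho>0$ and $\kappa=\Delta/d$. Averaging the constraints of $\lambda_K$ over the $K$-subsets of a larger set gives
\[
 \lambda_L\le\frac{L-1}{K-1}\lambda_K\le\frac{6\kappa}{\rho}\lambda_K .
\]
By duality, $\lambda_K=\sum_Sy_Se(S)$ for some $y\ge0$, indexed by the sets of at most $K$ nodes, with $\sum_{S\ni v}y_S\le1/d$ for all $v$. We round $y$ as in \cite{KT}. Give each $S$ an independent exponential clock of rate $y_S$, and assign each node to the first set containing it that rings. A node with no such set stays alone. An edge $uv$ lies inside a group with probability at least $(d/2)\sum_{S\ni u,v}y_S$, and its weight is at least $1/\Delta$. Hence $\lambda_K\le2\kappa\nu_K$.

By (\ref{two}), $\mu^K\le24\kappa^2\nu_K/\rho+\rho n$. Take $\rho=\kappa\sqrt{24\nu_K/n}$ if this is at most $1$. Otherwise the claimed bound exceeds $n/2$.
\end{proof}

\begin{MyExa}\label{root}
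Let $K\le d\le K^2$. Take many disjoint complete bipartite blocks, each with $K$ hubs and $d$ leaves, and add a $(d-K)$-regular graph of girth greater than $K$ on the set of all leaves. The result is $d$-regular. In a group of at most $K$ nodes, each hub has at most $K$ neighbors and the leaves span a forest. So $\nu_K\le n(K^2/d^2+1/d)\le2nK^2/d^2$.

If a block has $K/2$ or more hubs of tolerance below $d/2$, and $d/2$ or more leaves of tolerance below $K/2$, then these two sets turn each other black forever. A $K$-resilient allocation thus has total tolerance at least $Kd/4$ on each block. Hence $\mu^K\ge nK/(8d)\ge\sqrt{n\nu_K}/12$, while $\nu_K/n\to0$ as $d/K\to\infty$.
\end{MyExa}

\subsection{Hardness of Approximation}

\begin{proof}[Proof of Theorem \ref{hard}]
View a weighted graph on $m$ points as a symmetric probability distribution $p$ on pairs, with marginal $\pi$. Raghavendra, Steurer and Tulsiani \cite[Theorem 3.5]{RST} show that under the hypothesis, for all $q$, $\beta$ and $\gamma$, it is NP-hard to distinguish the following cases.
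\begin{itemize}
\item \emph{Yes:} the points split into $q$ sets of measure $1/q$, each of conductance at most $\beta+o(\beta)$.
\item \emph{No:} every set $T$ satisfies $p(T\times T)\le\Gamma(\pi(T))+\gamma$.
\end{itemize}
Here $\Gamma(x)$ is the probability that two standard Gaussians of correlation $1-\beta/2$ both exceed their upper $x$-quantile. It is increasing, and $\Gamma(x)=o(x)$ as $x\to0$. Fix a small $b>0$, and choose $\beta$, then $q$, then $\gamma$. We may thus assume that the partition in the Yes case cuts weight at most $b$, and that in the No case $p(T\times T)\le b/q$ whenever $\pi(T)\le3/(bq)$.

Asymptotics below refer to $m\to\infty$. Mixing in uniform loops of total weight $1/m$ ensures that $\pi(x)\ge m^{-2}$, and changes all measures by $o(1)$. Put $N=m^{10}$. Replace each point $x$ by a cloud of $\lfloor\pi(x)N\rfloor$ nodes. Join two nodes in the clouds of $x$ and $y$, independently, with probability $m^{-2}p(x,y)/(\pi(x)\pi(y))\le1$. By Chernoff bounds and a union bound, with high probability all degrees are $(1+o(1))N/m^2$ and every set $S$ satisfies
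\[
 2e(S)=\frac{N^2}{m^2}\Big(\sum_{x,y}p(x,y)f(x)f(y)+o(1)\Big),
\]
where $f(x)$ is the fraction of the cloud of $x$ that lies in $S$.

Let $K=\lfloor2n/q\rfloor$. In the Yes case, $\mu^K\ge\nu_K\ge(1-b-o(1))n/2$. In the No case, let $|S|\le K$ and $T=\{f>b\}$. Then $\pi(T)\le(2+o(1))/(bq)$, so
\[
 \sum_{x,y}p(x,y)f(x)f(y)\le p(T\times T)+2b\sum_x\pi(x)f(x)\le5b/q+o(1).
\]
By merging groups, any partition into groups of at most $K$ nodes can be coarsened to one with at most $q+1$ such groups. Hence $\nu_K\le(5b+o(1))n$, and Theorem \ref{lp} gives $\mu^K\le(10\sqrt{5b}+o(1))n$. For small $b$, this randomized reduction proves the theorem with $\alpha=2/q$.
\end{proof}

\section{Conclusion}

We related the cost of recovery in reversible threshold dynamics to the cost of cutting the network into small groups. When the minimum degree is large, a shock of size $K$ is almost as expensive as a total collapse if the network is nearly regular and splits into groups of size $K$ along few edges, and only if the same holds for groups of size $(2+\delta)K$. A polynomial version of this statement holds for triangle-free networks of any degrees. It fails for expanders built from small cliques. At the other extreme, for $K\ge2$, a regular network can be protected at cost $o(n)$ exactly when every partition into groups of at most $K$ agents cuts almost all of its edges.

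Several questions remain. In Section 4, we do not know whether the square in Theorem \ref{main} is necessary, and we have not optimized the constants or the error term $d^{-1/8}$. In Section 5, we do not characterize the bounded-degree graphs with triangles on which the saving vanishes. It is also open whether the scale $K/\varepsilon^C$ in Theorem \ref{trifree} can be reduced to a constant multiple of $K$. In Section 6, it would be interesting to obtain the hardness result from $\mathrm{P}\ne\mathrm{NP}$ alone.

\end{document}
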